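# Undetected Sure Loss: A Sharp Lower Bound for Lower Desirability Functions on Finite Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower prevision on all gambles is coherent as soon as its restrictions to three gambles are. I show that for de Cooman's second-order model of lower desirability, no number can take the place of three, and I determine how much sure loss can go undetected. Let the possibility space be finite, with $n+1\ge3$ states, and let $\alpha=\frac12+\frac1{2n}$. For every $N$ there is a lower desirability function on all gambles that is representable on every set of $N$ gambles, yet incurs a sure loss of at least $cN^{-\alpha}$ per unit stake. Conversely, every function that is representable on all sets of at most $N$ gambles lies within $CN^{-\alpha}$ of a representable one. The positive constants $c$ and $C$ depend only on $n$. Both bounds hold for precise and imprecise subjects alike. With two states, pairs of gambles decide representability exactly.

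**Keywords.** Lower desirability, coherence, sure loss, axiomatisation, discrepancy.

## 1 Introduction

The definition of coherence for lower previsions involves arbitrarily many gambles, but few of them ever need to be considered together. On a linear space, coherence reduces to three axioms, none of which mentions more than three gambles [13, Chapter 2]. The hierarchy of $N$-coherence conditions [13, Appendix B] therefore collapses at $N=3$, and Pelessoni and Vicig [9] have shown that the same happens for conditional lower previsions. On a finite space $\Omega$, whatever the domain, Helly's theorem shows that any sure loss is witnessed by $|\Omega|$ assessments. Halpern and Pucella [5] use a related finiteness result to axiomatise reasoning about upper probabilities.

De Cooman [3, 4] has developed a second-order counterpart of this theory. A modeller specifies, for each gamble, her lower probability that a subject finds it almost desirable. Avoiding sure loss and coherence become *reasonableness* and *representability* of this lower desirability function. His Precision–Imprecision Equivalence simplifies these criteria in one respect: only Bayesian subjects need be considered. They still involve arbitrarily many gambles. As his natural extension closely parallels the first-order one [3, Theorem 6], one may hope to bound the number of gambles too.

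In this paper I determine how far such a simplification can go. Let $|\Omega|=n+1\ge3$ be finite and fixed. The largest sure loss per unit stake that is compatible with representability on every $N$ gambles has exact order
$$N^{-\alpha},\qquad \alpha=\frac12+\frac1{2n}.$$
For three states this is $N^{-3/4}$. The main result is the lower bound. It is attained by a function defined on *all* gambles, so it also applies to a modeller who introduces auxiliary gambles and chains short inferences together.

The exponent is familiar from the discrepancy of half-spaces [1, 6] and from approximation by threshold networks (see [12]). My upper bound applies Matoušek's discrepancy theorem [6] and the halving method of [7]. The known lower bounds in those subjects do not supply the converse. They say that a short sum cannot approximate a given function from both sides, whereas a short combination of bets can produce a sure loss without resembling any particular long one. With two states, for instance, the approximation error has order $1/N$, but the undetected loss is zero for $N\ge2$. My construction borrows from Rudelson and Vershynin [10] the idea of controlling coordinate sections of a convex body through shattering, and from Alon, Hanneke, Holzman and Moran [2] a counting argument for partial concepts.

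Section 2 recalls the model and the discrepancy theorem. Section 3 defines the bounded criteria and proves the upper bound. In Section 4, I find a large family of half-spaces, any small fraction of which can have their second-order probabilities perturbed simultaneously. Section 5 contains the geometric estimate needed to pass from this family to all gambles. The lower bound and its consequences are in Section 6. Section 7 treats two states and natural extension, and Section 8 lists some remaining questions.

## 2 Preliminary Notions

Let $\Omega$ have $n+1$ elements. Except in Example 10, I assume $n\ge2$, so that $\frac12<\alpha<1$. The letters $c,C,C_0,C_1,\dots$ denote positive constants that depend only on $n$. Those without a subscript may change from line to line.

Write $\mathcal L(\Omega)$ for the set of gambles, that is, real functions on $\Omega$, and $\mathbb P$ for the simplex of linear previsions. The event that a Bayesian subject finds $X$ almost desirable is
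$$D(X)=\{P\in\mathbb P: P(X)\ge0\}.$$
A *lower desirability function* is a map $d:\mathcal K\to[0,1]$, where $\mathcal K\subseteq\mathcal L(\Omega)$. It is *representable* if for all integers $r,m\ge0$ and all $X_0,\dots,X_r\in\mathcal K$, repetitions allowed, some $P\in\mathbb P$ satisfies
$$\sum_{k=1}^r\big[I_{D(X_k)}(P)-d(X_k)\big]\ \ge\ m\big[I_{D(X_0)}(P)-d(X_0)\big].\tag{1}$$
It is *reasonable* if this holds for $m=0$. By [3, Theorem 4], neither notion changes if the subject may have any coherent set of almost desirable gambles.

A finitely additive probability $\nu$ on $\mathbb P$ *dominates* $d$ if $\nu(D(X))\ge d(X)$ for all $X\in\mathcal K$. I shall use the following facts from [3] and [13, Sections 3.3 and 3.4].

- Lower envelopes of functions $X\mapsto\nu(D(X))$ are representable. In particular, $d$ is representable if for each $X_0\in\mathcal K$ some $\nu$ dominates $d$ with equality at $X_0$.
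- For reasonable $d$, the *natural extension* $e(Y)$ is the minimum of $\nu(D(Y))$ over all dominating $\nu$. The *first-order natural extension* $E^1(Y)$ is the minimum of $\int P(Y)\,\nu(\mathrm dP)$.
- The function $e$ is the smallest representable function on $\mathcal L(\Omega)$ that is at least $d$ on $\mathcal K$. It extends $d$ if $d$ is representable.

It will help to think geometrically. Let $R=n+1$, and let $B_s$ be the closed ball of radius $s$ about the origin of $\mathbb R^n$. Choose affine coordinates in which $\mathbb P$ is a simplex in $\mathbb R^n$ containing $B_{6R}$. Each map $P\mapsto P(X)$ extends to an affine function on $\mathbb R^n$, and every affine function arises in this way. Let $H_X$ be the set where this function is non-negative. Then $D(X)=H_X\cap\mathbb P$, and $H_X$ is a closed half-space unless $X$ is constant. I write $\mu$ for the uniform probability on $B_{6R}$.

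Matoušek [6] proved the following. Suppose a system of subsets of an $r$-element set has at most $Cj^n$ traces on each $j$-element subset, for all $j\ge1$. Then the elements can be given signs whose sum over each member of the system is at most $C'r^{1-\alpha}$ in absolute value, where $C'$ depends only on $C$ and $n$. I need this in the following form.

**Theorem 1 (Matoušek).** *Let each of $A_1,\dots,A_r$ be an open or closed half-space of $\mathbb R^n$, the empty set, or $\mathbb R^n$. There are signs $\chi_k\in\{-1,1\}$ with $|\sum_k\chi_k|\le1$ and*
$$\Big|\sum_{k=1}^r\chi_kI_{A_k}(x)\Big|\le C_0r^{1-\alpha}\qquad\text{for all }x\in\mathbb R^n.$$

To obtain this form, use the sets $\{k:x\in A_k\}$ together with $\{1,\dots,r\}$. The trace condition holds because an arrangement of $j$ hyperplanes has at most $Cj^n$ faces. Reversing at most $C'r^{1-\alpha}$ signs then balances the total.

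## 3 Bounded Rationality Criteria

**Definition 2.** Let $N\ge1$. A lower desirability function $d$ on $\mathcal K$ is *$N$-representable* (*$N$-reasonable*) if its restriction to every set of at most $N$ gambles is representable (reasonable). Its *rate of loss* is
$$\operatorname{loss}(d)=\sup_{r\ge1}\ \sup_{X_1,\dots,X_r\in\mathcal K}\ \min_{P\in\mathbb P}\ \frac1r\sum_{k=1}^r\big[d(X_k)-I_{D(X_k)}(P)\big].$$

The number $N$ limits the distinct gambles only, so the stakes on them are unrestricted. Normalising a sure loss by the total stake is in the spirit of the indices of incoherence in [11]. A function is reasonable exactly when its rate of loss is at most zero. Consequently
$$\sup_{X\in\mathcal K}\,[d(X)-d'(X)]\ge\operatorname{loss}(d)\quad\text{for every reasonable }d'\text{ on }\mathcal K.\tag{2}$$

Precision–Imprecision Equivalence applies to each restriction of $d$, so the bounded criteria are the same for imprecise subjects. So is the rate of loss, because every coherent set of almost desirable gambles is contained in that of some Bayesian. It therefore suffices to work with $\mathbb P$.

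**Theorem 3.** *Let $d$ be a lower desirability function on any domain, and put $\Delta=4C_0N^{-\alpha}$.*

1. *If $d$ is $N$-reasonable, then $\operatorname{loss}(d)\le\Delta$.*
2. *If $d$ is $N$-representable, then some representable $d'$ on the same domain satisfies $|d-d'|\le\Delta$.*

*Proof.* Consider a family of pairs $(A,q)$, with $A$ as in Theorem 1 and $q\in[0,1]$. Define the *value* of a list of $r$ pairs from the family as
$$\max_{P\in\mathbb P}\frac1r\sum_{k=1}^r[I_{A_k}(P)-q_k].$$
Suppose all lists of length at most $N$ have non-negative value. I claim that every list has value at least $-\Delta$.

If $r$ is even, take signs from Theorem 1, and reverse all of them if necessary so that $\sum_k\chi_kq_k\ge0$. Exactly half of the signs are positive, and for every $P$,
$$\frac2r\sum_{\chi_k=1}[I_{A_k}(P)-q_k]\le\frac1r\sum_{k=1}^r[I_{A_k}(P)-q_k]+C_0r^{-\alpha}.$$
A list whose length is a power of two can thus be halved until its length is at most $N$. Its value increases by at most $C_0\sum_{2^j>N}2^{-j\alpha}\le\Delta$. For any other list, repeat it cyclically up to length $2^j$ and let $j\to\infty$. This proves the claim. The first statement is the case of the pairs $(H_X,d(X))$.

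By the minimax theorem, the claim gives for each finite subfamily a probability $\nu$ on $\mathbb P$ with $\nu(A\cap\mathbb P)\ge q-\Delta$ for all its pairs. By compactness, one finitely additive $\nu$ does this for the whole family.

For the second statement, fix $X_0$ and add the pair $(\mathbb R^n\setminus H_{X_0},\,1-d(X_0))$ to the family. Lists of length at most $N$ still have non-negative value, by (1). We obtain $\nu_{X_0}$ with $\nu_{X_0}(D(X))\ge d(X)-\Delta$ for all $X$, and $\nu_{X_0}(D(X_0))\le d(X_0)+\Delta$. Take $d'(X)=\inf_{X_0}\nu_{X_0}(D(X))$. ∎

## 4 Local Second-Order Models

For the lower bound I shall perturb the $\mu$-probabilities of about $M$ half-spaces by a multiple of $M^{-\alpha}$. Theorem 1 provides directions for the perturbations that make them jointly incur sure loss. The difficulty is to ensure that *every* sufficiently small fraction of them is realised by a true probability. This requires a change of density that is small in the supremum norm.

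Fix a positive integer $L$, and put $\Lambda=\{0,\dots,L-1\}^n$ and $M=|\Lambda|=L^n$. Write points as $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$, and indices as $k=(k',k_n)$. Define
$$h_k(y)=\frac{k'\cdot y+k_n}{L},\qquad H_k=\{(y,t):t\le h_k(y)\}.$$
The first lemma lets us change the mass of one of these half-spaces while leaving the others unchanged.

**Lemma 4.** *There are continuous functions $\psi_k$, $k\in\Lambda$, vanishing outside $B_R$, with the following properties.*

1. *$\int\psi_k\,\mathrm d\mu=0$, and $\int_{H_j}\psi_k\,\mathrm d\mu$ is $1$ for $j=k$ and $0$ for all other $j\in\Lambda$.*
2. *$\sum_k|\int_H\psi_k\,\mathrm d\mu|\le C_1$ for every half-space $H$.*
3. *For every non-empty $I\subseteq\Lambda$ there are signs $\chi_k$ with $\sup|\sum_{k\in I}\chi_k\psi_k|\le C_2L|I|^{1-\alpha}$.*

*Proof.* Let $q=2(n-1)$. Fix a smooth function $\Psi$, supported in $(-\frac12,\frac12)$, that equals $t^q/q!$ near $0$. Put $\Phi=\Psi^{(q)}$. The derivatives $\Psi^{(i)}$ with $0\le i<q$ vanish at all integers. The function $\Phi$ is $1$ at zero and vanishes at the other integers. Let $V$ be the volume of $B_{6R}$, and define
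$$w(y)=\prod_{i=1}^{n-1}\max\{0,1-|y_i|\},\qquad \psi_k(y,t)=VL\,w(y)\,\Phi'\big(L(t-h_k(y))\big).$$
On the support of $\psi_k$ we have $|y|^2\le n-1$ and $|t|\le n+\frac12$, so this support lies in $B_R$.

The integral of $\psi_k$ along each line parallel to the $t$-axis is zero. Hence its total integral is zero, as is its integral over any half-space whose boundary is parallel to that axis. After taking complements, only half-spaces $H=\{t\le h(y)\}$ with $h$ affine remain. For these,
$$\int_H\psi_k\,\mathrm d\mu=\int w(y)\Phi(\xi\cdot y+\tau)\,\mathrm dy,\qquad \xi=L\nabla h-k',\quad\tau=Lh(0)-k_n.$$
Write $\Delta_aF(t)=F(t+a)-2F(t)+F(t-a)$. For $a\ne0$, integration by parts gives
$$\int_{-1}^1(1-|s|)F''(as+t)\,\mathrm ds=a^{-2}\Delta_aF(t).$$
So for any set $J$ of indices $i$ with $\xi_i\ne0$,
$$\int_H\psi_k\,\mathrm d\mu=\prod_{i\in J}\xi_i^{-2}\int w(y)\Big[\Big(\prod_{i\in J}\Delta_{\xi_i}\Big)\Psi^{(q-2|J|)}\Big]\Big(\tau+\sum_{i\notin J}\xi_iy_i\Big)\mathrm dy.\tag{3}$$

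If $H=H_j$, then $(\xi,\tau)=j-k$ has integer entries. Take $J=\{i:\xi_i\ne0\}$. If $J$ is non-empty, (3) involves only values at integers of a derivative of order less than $q$, so it vanishes. Otherwise it equals $\Phi(\tau)$. This proves the first statement.

For general $H$, fix $k'$ and take $J=\{i:|\xi_i|\ge1\}$. The support of $\Psi$ contains at most one point of any translate of $\mathbb Z$. So summing the absolute value of (3) over $k_n$ gives at most $C\prod_i\max\{1,|\xi_i|\}^{-2}$. The sum of this expression over $k'\in\mathbb Z^{n-1}$ is bounded independently of $h$ and $L$. This proves the second statement.

Finally, $\Phi'(s)=-\int_s^\infty\Phi''(v)\,\mathrm dv$, and therefore
$$\psi_k(y,t)=-VL\,w(y)\int I_{H_k}(y,t-v/L)\,\Phi''(v)\,\mathrm dv.$$
The third statement follows from Theorem 1, applied to the $H_k$ with $k\in I$. ∎

A signed sum of the $\psi_k$ can be very large at points where many boundaries meet. I shall therefore make assessments for a random subset of the indices only, and use the other indices to cancel such peaks. The next lemma is the dual form of this cancellation.

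**Lemma 5.** *For every $\eta>0$ there are $\beta>0$ and $M_0$, depending only on $\eta$ and $n$, such that the following holds for $M\ge M_0$. Let $Z\subseteq\mathbb R^\Lambda$ be non-empty, with $Z=-Z$. Assume that each non-empty $I\subseteq\Lambda$ has signs $\chi_k$ with*
$$\Big|\sum_{k\in I}\chi_kz_k\Big|\le|I|^{1-\alpha}\quad\text{for all }z\in Z.\tag{4}$$
*Then there is $\Gamma\subseteq\Lambda$ with $|\Gamma|\ge M/8$ such that, for all $z\in Z$ and all $S\subseteq\Gamma$ with $|S|\le\beta M$,*
$$\sum_{k\in S}|z_k|\le\eta M^{1-\alpha}+4\sum_{k\notin\Gamma}|z_k|.\tag{5}$$

*Proof. Step 1: counting level sets.* Fix $\theta>0$. Say that $Z'\subseteq Z$ *shatters* $I$ if, for every $I'\subseteq I$, some $z\in Z'$ has $z_k\ge2\theta$ on $I'$ and $z_k\le\theta$ on $I\setminus I'$. Let $\operatorname{sh}(Z')$ be the number of sets that $Z'$ shatters. It is at least one when $Z'$ is non-empty.

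Suppose $Z$ shatters a non-empty $I$, and take the signs in (4). There are $z,z'\in Z$ with $\chi_k(z_k-z'_k)\ge\theta$ for all $k\in I$. Hence $\theta|I|\le2|I|^{1-\alpha}$, that is, $|I|\le v:=(2/\theta)^{1/\alpha}$. With
$$F(v)=\log_2\sum_{0\le i\le v}\binom Mi,$$
we obtain $\log_2\operatorname{sh}(Z)\le F(v)$.

I claim there is a family $\mathcal A_\theta$ of at most $2^{F(F(v))}$ subsets of $\Lambda$ such that each $z\in Z$ has some $A\in\mathcal A_\theta$ with
$$\{k:z_k\ge2\theta\}\subseteq A\subseteq\{k:z_k>\theta\}.\tag{6}$$
This is the disambiguation argument of [2], which I include for completeness. For $Z'\subseteq Z$ and an index $k$, let $Z'_+=\{z\in Z':z_k\ge2\theta\}$ and $Z'_-=\{z\in Z':z_k\le\theta\}$. A set shattered by either class omits $k$ and is shattered by $Z'$. If both classes shatter $I$, then $Z'$ also shatters $I\cup\{k\}$. Thus
$$\operatorname{sh}(Z')\ge\operatorname{sh}(Z'_+)+\operatorname{sh}(Z'_-).$$

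Given $z$, start with $Z'=Z$ and visit the indices in a fixed order. At each index, predict the sign whose class has the larger value of $\operatorname{sh}$, choosing $+$ in a tie. If $z$ belongs to the opposite class, count a mistake, record the opposite sign, and replace $Z'$ by that class. Otherwise record the prediction and leave $Z'$ unchanged.

The set $A$ of indices recorded as $+$ satisfies (6). The class $Z'$ always contains $z$, and each mistake at least halves $\operatorname{sh}(Z')$. So there are at most $F(v)$ mistakes. Their positions determine the whole run, and hence $A$. This proves the claim.

*Step 2: choosing $\Gamma$.* Fix $\kappa$ with $\sqrt\alpha<\kappa<1$, and put $\gamma=\kappa^2/\alpha>1$. We have $F(v)\le CM(v/M)^\kappa$ for all $v\ge0$. For $1\le v\le M$ this follows from $F(v)\le v\log_2(\mathrm eM/v)$, and for other $v$ it is immediate.

Let $\theta_j=2^jM^{-\alpha}$ for integers $j\ge0$, and let $s_j=\ln|\mathcal A_{\theta_j}|+\ln M$. Applying the bound on $F$ twice gives
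$$s_j\le CM2^{-\gamma j}+\ln M.\tag{7}$$
By (4) for singletons, all $|z_k|$ are at most one. So only the $j$ with $\theta_j\le1$ will matter, and there are at most $1+\log_2M$ of these.

Put each index in $\Gamma$ independently with probability $\frac14$. For any $A\subseteq\Lambda$,
$$\mathbb E\exp\big(|A\cap\Gamma|-|A\setminus\Gamma|\big)=\Big(\frac{\mathrm e}4+\frac3{4\mathrm e}\Big)^{|A|}\le1.$$
By Markov's inequality and a union bound, except with probability $(1+\log_2M)/M$ we have
$$|A\cap\Gamma|\le|A\setminus\Gamma|+s_j\quad\text{whenever }\theta_j\le1\text{ and }A\in\mathcal A_{\theta_j}.$$
By Chebyshev's inequality, $|\Gamma|<M/8$ has probability at most $12/M$. For large $M$ we can therefore fix a $\Gamma$ that avoids both exceptional events. Using (6) for $z$ and for $-z$, we get
$$\#\{k\in\Gamma:|z_k|\ge2\theta_j\}\le\#\{k\notin\Gamma:|z_k|>\theta_j\}+2s_j.\tag{8}$$

*Step 3: summing over levels.* For any $x\ge0$ and any integer $J\ge0$,
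$$x\le2\theta_J+\sum_{j\ge J:\ 2\theta_j\le x}2\theta_j,\qquad\sum_{j:\ \theta_j<x}\theta_j\le2x.$$
Together with (7) and (8), this yields
$$\begin{aligned}\sum_{k\in S}|z_k|-4\sum_{k\notin\Gamma}|z_k|&\le2\theta_J|S|+4\sum_{j\ge J:\ \theta_j\le1}\theta_js_j\\&\le\big(2^{J+1}\beta+C2^{-(\gamma-1)J}\big)M^{1-\alpha}+8\ln M.\end{aligned}$$
Choose first $J$ large, then $\beta$ small, and then $M_0$ large. This gives (5). ∎

**Proposition 6.** *For every $\eta>0$ there is $\beta>0$ such that, for all sufficiently large $L$, some $\Gamma\subseteq\Lambda$ with $|\Gamma|\ge M/8$ has the following property. For every $S\subseteq\Gamma$ with $|S|\le\beta M$ and all signs $(\chi_k)_{k\in S}$, there are coefficients $\lambda_k\in[-4,4]$, $k\in\Lambda$, with $\lambda_k=\chi_k$ on $S$ and*
$$\sup\Big|\sum_{k\in\Lambda}\lambda_k\psi_k\Big|\le\eta M^\alpha.$$

*Proof.* Let $Z$ be the convex hull of the vectors $\pm(\psi_k(x))_{k\in\Lambda}/(C_2L)$, for $x\in B_R$. It is compact, and it satisfies (4) by Lemma 4. Apply Lemma 5 with $\eta/C_2$ in place of $\eta$.

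Consider the compact convex set of vectors $\lambda$ that equal $\chi$ on $S$, vanish on $\Gamma\setminus S$, and have entries in $[-4,4]$ outside $\Gamma$. By (5), for each $z\in Z$ some such $\lambda$ satisfies $\lambda\cdot z\le\eta M^{1-\alpha}/C_2$. By the minimax theorem, one $\lambda$ does so for all $z\in Z$. Hence $\sup|\sum_k\lambda_k\psi_k|\le\eta LM^{1-\alpha}=\eta M^\alpha$. ∎

## 5 Boundary Layers

Representability asks for a dominating probability that is exact at a prescribed gamble. I shall achieve exactness by moving mass from just inside the corresponding half-space to just outside it. This section estimates the effect of such a move on other half-spaces.

Write each closed half-space as $H=\{x:u\cdot x+b\ge0\}$ with $|u|=1$, and use $(u_0,b_0)$ for the parameters of $H_0$. Define the metric
$$\delta(H,H_0)=|u-u_0|+|b-b_0|.$$
For a width $0<\ell\le\frac14$, put
$$T(H)=\{x\in B_{5R}:0\le u\cdot x+b<\ell\},$$
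$$\sigma(H)=\mu(T(H)),\qquad\sigma(H,H_0)=\mu(T(H)\cap T(H_0)).$$

**Lemma 7.** *There is a constant $C_3$ such that the following hold for all $0<\ell\le\frac14$ and all closed half-spaces $H$ and $H_0$.*

1. *$\mu(H\triangle H_0)\le C_3\delta(H,H_0)$ and $\sigma(H)\le C_3\ell$.*
2. *If $|b_0|\le3R$, then $\sigma(H_0)\ge\ell/C_3$.*
3. *If $|b_0|\le3R$ and $u\cdot u_0\ge0$, then*
$$\delta(H,H_0)\,\sigma(H,H_0)\le C_3\ell\,[\sigma(H_0)-\sigma(H,H_0)].\tag{9}$$

*Proof.* A slab of width $s$ has $\mu$-measure at most $Cs$. Within $B_{6R}$, the set $H\triangle H_0$ lies in the slab $|u\cdot x+b|\le6R\,\delta(H,H_0)$. This proves the first statement.

Now let $|b_0|\le3R$. Write $x=(s-b_0)u_0+y$ with $y\perp u_0$, so that $s=u_0\cdot x+b_0$. The cylinder given by $0\le s<\ell$ and $|y|\le1$ lies in $T(H_0)$, which proves the second statement.

For the third, put $\lambda=u\cdot u_0\in[0,1]$, $v=u-\lambda u_0$ and $v_0=b-\lambda b_0$. Then
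$$u\cdot x+b=\lambda s+v\cdot y+v_0.$$
Let $\rho=|v|+|v_0|$. Since $1-\lambda\le1-\lambda^2=|v|^2\le|v|$, we have $\delta(H,H_0)\le(3R+2)\rho$. We may assume $\rho>0$.

On $T(H)\cap T(H_0)$ we have $|y|\le5R$ and $|v\cdot y+v_0|\le\ell$. If this intersection is non-empty, it follows that $\rho\le\ell+(5R+1)|v|$. So either $\rho\le2\ell$, or $y$ is confined to a slab of width $2\ell/|v|\le C\ell/\rho$. In both cases,
$$\rho\,\sigma(H,H_0)\le C\ell\min\{\rho,\ell\}.\tag{10}$$

Next consider the $y$ with $|y|\le1$ and $\pm v\cdot y\ge|v|/2$, where the sign is that of $v_0$ (either sign if $v_0=0$). They form a set of $(n-1)$-dimensional volume at least $c$, on which $|v\cdot y+v_0|\ge\rho/2$. Also $(1-\lambda)s\le\rho/4$ for $0\le s<\ell$. So for each such $y$, the difference $(u\cdot x+b)-s$ is either at least $\rho/4$ for all these $s$, or at most $-\rho/4$ for all of them. An interval of values of $s$ of length $\min\{\rho/4,\ell\}$ therefore gives points of $T(H_0)\setminus T(H)$. Hence
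$$\sigma(H_0)-\sigma(H,H_0)\ge c\min\{\rho,\ell\}.$$
Together with (10), this proves (9). ∎

## 6 Undetected Sure Loss

**Theorem 8.** *Let $\Omega$ be finite with $n+1\ge3$ elements. There is $c>0$, depending only on $n$, such that for every $N\ge1$ some $N$-representable lower desirability function $d$ on all of $\mathcal L(\Omega)$ satisfies*
$$\operatorname{loss}(d)\ge cN^{-\frac12-\frac1{2n}}.$$

By (2), this $d$ is at least that far, in the supremum norm, from every reasonable function. Both parts of Theorem 3 are therefore optimal up to a constant factor.

*Proof. Step 1: construction.* Put $A=8C_1+1$ and $a=1/(8AC_3^2)$. Choose $\eta>0$ with
$$64C_0\eta\le\min\{\tfrac12,\ a/C_3\},$$
and let $\beta$ be given by Proposition 6. For $M=L^n$, set
$$\varepsilon=32C_0M^{-\alpha},\qquad\ell=4AC_3\varepsilon.$$
There is an $L_0$, depending only on $n$, such that for $L\ge L_0$ Proposition 6 applies and
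$$\ell\le\tfrac14,\qquad(A+1)\varepsilon\le a,\qquad C_3^2\ell^2\le\varepsilon.\tag{11}$$
Take the least $L\ge L_0$ with $\beta M\ge N$. Then $M\le CN$, so it suffices to obtain a rate of loss of at least $\varepsilon/2$.

Let $\Gamma$ be as in Proposition 6. By Theorem 1 there are signs $\chi_k$ with
$$\Big|\sum_{k\in\Gamma}\chi_kI_{H_k}(x)\Big|\le C_0M^{1-\alpha}\quad\text{for all }x.\tag{12}$$
For $k\in\Gamma$, let $G_k$ be $H_k$ if $\chi_k=1$, and the closure of its complement otherwise. For every closed half-space $H$, define
$$p(H)=\max\Big\{-A\varepsilon,\ \varepsilon-a\min_{k\in\Gamma}\delta(H,G_k)\Big\},$$
$$d(H)=\mu(H)+\max\{p(H),\,-\tfrac12\sigma(H)\}.$$
Put $d(X)=d(H_X)$ for non-constant gambles $X$. For constant $X$, put $d(X)=1$ if $X\ge0$ and $d(X)=0$ otherwise. Step 4 will show, in particular, that $d$ takes values in $[0,1]$.

The function $p$ is $a$-Lipschitz for $\delta$. The boundary of each $G_k$ meets $B_1$, so (11) gives $p(H)=-A\varepsilon$ whenever $|b|>2R$.

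*Step 2: the sure loss.* Let $G_k^\tau$ be $G_k$ with its boundary moved inwards by a distance $\tau>0$. If $\chi_k=-1$, it is disjoint from $H_k$. So for both signs, and at every point $x$,
$$I_{G_k^\tau}(x)-\mu(G_k)\le\chi_k[I_{H_k}(x)-\mu(H_k)].$$
By (12) and its integral with respect to $\mu$, the right-hand sides add up to at most $2C_0M^{1-\alpha}$. Moreover $d(G_k^\tau)\ge\mu(G_k)+\varepsilon-(C_3+a)\tau$. Since $|\Gamma|\ge M/8$, we find for all $x$ that
$$\frac1{|\Gamma|}\sum_{k\in\Gamma}\big[d(G_k^\tau)-I_{G_k^\tau}(x)\big]\ge\varepsilon-16C_0M^{-\alpha}-(C_3+a)\tau.$$
Letting $\tau\to0$ gives $\operatorname{loss}(d)\ge\varepsilon/2$.

*Step 3: local domination.* Let $\mathcal H$ be any set of at most $N$ closed half-spaces. For each $H\in\mathcal H$, select an index $k\in\Gamma$ that minimises $\delta(H,G_k)$. The selected indices form a set $S$ with $|S|\le N\le\beta M$. Take the coefficients $\lambda_k$ that Proposition 6 provides for $S$ and $\chi$, and put
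$$g=2\varepsilon\sum_{k\in\Lambda}\lambda_k\psi_k,\qquad f(H)=\int_Hg\,\mathrm d\mu.$$
Then $\int g\,\mathrm d\mu=0$ and $\sup|g|\le64C_0\eta\le\frac12$. So $\nu_1=(1+g)\mu$ is a probability on $\mathbb P$, and $\nu_1\ge\mu/2$. Lemmas 4 and 7 show that:

- $f(G_k)=2\varepsilon$ for $k\in S$;
- $|f(H)|\le8C_1\varepsilon=(A-1)\varepsilon$ for all $H$;
- $f$ is $a$-Lipschitz, and $f(H)=0$ when $|b|>R$.

Let $s_1=f-p$. This function is $2a$-Lipschitz and at most $2A\varepsilon$, and it equals $A\varepsilon$ when $|b|>2R$. Furthermore,
$$s_1(H)\ge\varepsilon\quad\text{for all }H\in\mathcal H.\tag{13}$$
If $p(H)=-A\varepsilon$, this follows from the bound on $|f|$. Otherwise $p(H)=\varepsilon-a\delta(H,G_k)$ for some $k\in S$, while $f(H)\ge2\varepsilon-a\delta(H,G_k)$.

The excess of $\nu_1$ over $d$ is
$$s(H):=\nu_1(H)-d(H)=\min\{s_1(H),\ \tfrac12\sigma(H)\}.\tag{14}$$
For $|b|>3R$, this holds because $f(H)=0$. For $|b|\le3R$, Lemma 7 gives $\sigma(H)/2\ge2A\varepsilon$, so both sides equal $s_1(H)$. By (13) and (14), $\nu_1$ dominates $d$ on $\mathcal H$.

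*Step 4: local exactness.* Fix $H_0\in\mathcal H$. We need a probability that dominates $d$ on $\mathcal H$ and equals it at $H_0$. If $\sigma(H_0)=0$, then $\nu_1$ will do.

Otherwise let $\vartheta=s(H_0)/\sigma(H_0)$, which lies in $[0,\frac12]$. Subtract from $\nu_1$ the restriction of $\vartheta\mu$ to $T(H_0)$, and add its translate by $-\ell u_0$. As $\nu_1\ge\mu/2$, the result $\nu$ is a probability. It is supported in $B_{6R}\subseteq\mathbb P$. All the transported mass leaves $H_0$, so
$$\nu(H_0)=\nu_1(H_0)-\vartheta\sigma(H_0)=d(H_0).$$

Now take any $H\in\mathcal H$. A transported point can leave $H$ only if $u\cdot u_0>0$ and the point lies in $T(H)$. So we may assume $u\cdot u_0>0$, and it suffices to prove $\vartheta\sigma(H,H_0)\le s(H)$. Clearly $\vartheta\sigma(H,H_0)\le\sigma(H)/2$. By (14), it remains to show that
$$\vartheta\sigma(H,H_0)\le s_1(H).\tag{15}$$
There are three cases.

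(i) Suppose $|b_0|\le3R$. Use in turn the Lipschitz bound on $s_1$, inequality (9) with $2aC_3\ell=\varepsilon$, and (13):
$$\begin{aligned}s_1(H_0)\,\sigma(H,H_0)&\le s_1(H)\,\sigma(H,H_0)+2a\,\delta(H,H_0)\,\sigma(H,H_0)\\&\le s_1(H)\,\sigma(H,H_0)+\varepsilon\,[\sigma(H_0)-\sigma(H,H_0)]\\&\le s_1(H)\,\sigma(H_0).\end{aligned}$$
Since $\vartheta\le s_1(H_0)/\sigma(H_0)$, this gives (15).

(ii) Suppose $|b_0|>3R$ and $|b|>2R$. Then
$$\vartheta\sigma(H,H_0)\le s_1(H_0)=A\varepsilon=s_1(H).$$

(iii) Suppose $|b_0|>3R$ and $|b|\le2R$. Then $\delta(H,H_0)\ge1$. Apply (9) with the two half-spaces exchanged, followed by (11) and (13):
$$\sigma(H,H_0)\le C_3\ell\,\sigma(H)\le C_3^2\ell^2\le\varepsilon\le s_1(H).$$

Thus $\nu$ dominates $d$ on $\mathcal H$, with equality at $H_0$. Every probability on $\mathbb P$ agrees with $d$ on constant gambles. Hence the restriction of $d$ to any set of at most $N$ gambles takes values in $[0,1]$ and is representable. ∎

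**Corollary 9.** *Let $\Omega$ be a fixed finite space with at least three elements, and let $N\ge2$.*

1. *Some lower desirability function on $\mathcal L(\Omega)$ is not reasonable, although it satisfies every necessary condition for representability that involves only its values at $N$ given gambles.*
2. *There is a finite set of assessments, with rate of loss at least $cN^{-\alpha}$, that has the following property. Repeatedly apply natural extension to at most $N-1$ of the assessments, at any gamble, and add the result to the assessments. At no stage do $N$ or fewer of them incur sure loss.*
3. *As $\varepsilon\to0$, the least $N$ for which $N$-representability guarantees a rate of loss at most $\varepsilon$ has exact order $\varepsilon^{-2+2/|\Omega|}$.*

*Proof.* Take $d$ from Theorem 8. On any $N$ gambles it agrees with a representable function on $\mathcal L(\Omega)$, namely the natural extension of its restriction. This proves the first statement.

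For the second, start from a finite restriction of $d$ with at least half its rate of loss. Suppose all current assessments are bounded above by $d$. Given $N-1$ of them and a gamble $Y$, some representable function agrees with $d$ on their gambles and on $Y$. Their natural extension at $Y$ is therefore at most $d(Y)$. By induction, all assessments ever obtained are bounded above by $d$, which is $N$-reasonable.

The third statement follows from Theorems 3 and 8, because $1/\alpha=2-2/|\Omega|$. ∎

## 7 Examples

The first example shows that three states are needed in Theorem 8.

**Example 10.** Let $|\Omega|=2$, so that $\mathbb P$ is a segment. Let $d$ be $2$-representable. Take a finite part of its domain and a gamble $X_0$ in that part. Consider the pairs $(A,q)=(D(X),d(X))$, together with $(\mathbb P\setminus D(X_0),\,1-d(X_0))$.

By (1), a set with $q>0$ is non-empty, and two sets with $q+q'>1$ intersect. Each non-empty $A$ is an interval containing an endpoint of $\mathbb P$. Call it *left* if it contains the left endpoint, and *right* otherwise.

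Draw $U$ uniformly from $(0,1)$. The left sets with $q>U$ and the right sets with $q>1-U$ intersect pairwise. Being intervals, they have a common point. Fix such a point for each of the finitely many subfamilies that can occur. The resulting random point lies in each $A$ with probability at least $q$. Its distribution therefore dominates $d$ on the chosen gambles, with equality at $X_0$. So for two states, $2$-representability implies representability.

Theorem 3 might suggest that natural extensions can also be approximated from boundedly many assessments. The next example shows that a single inference of this kind admits no non-trivial uniform error bound, even for three states and representable assessments.

**Example 11.** Let $\Omega=\{1,2,3\}$, $Y=I_{\{1,2\}}$ and $r\ge3$. For $j=1,\dots,r$, define
$$X_j^\pm=\pm\Big(I_{\{1\}}-\frac jrY\Big)-\frac1{r^2}I_{\{3\}},\qquad d(X_j^-)=\frac jr,\quad d(X_j^+)=\frac{r-j+1}r.$$
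Let $P_j$ have mass function $(j/r,\,1-j/r,\,0)$. The uniform distribution on $P_1,\dots,P_r$ reproduces $d$, so $d$ is representable.

As $X_j^++X_j^-=-2r^{-2}I_{\{3\}}$, we have $D(X_j^+)\cap D(X_j^-)=\{P_j\}$. The two assessments add up to $1+1/r$, so every dominating probability gives $P_j$ mass at least $1/r$. The uniform distribution is thus the only one, and
$$E^1(Y)=1,\qquad e(Y-\tfrac12)=1.$$

Now retain any $N$ of the assessments. For at least $r-N$ indices $j$, neither $X_j^+$ nor $X_j^-$ is retained. For each such $j$, replace $P_j$ by
$$Q_j=\tfrac1rP_j+(1-\tfrac1r)Q,$$
where $Q$ is the point mass at state $3$. If $i\ne j$ and $P_j(X_i^\pm)\ge0$, then $P_j(X_i^\pm)\ge1/r$, and so $Q_j(X_i^\pm)\ge0$. The modified distribution therefore dominates the retained assessments. Since $Q_j(Y)=1/r$, their natural extensions satisfy
$$E^1(Y)\le\frac{N+1}r,\qquad e(Y-\tfrac12)\le\frac Nr.$$
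For fixed $N$, both errors tend to one as $r\to\infty$.

## 8 Conclusion

On a finite space with at least three states, the rationality criteria for lower desirability cannot be reduced to conditions on boundedly many gambles. Conditions on $N$ gambles control the sure loss to order $N^{-1/2-1/(2n)}$, and to no smaller order. Assessing all gambles does not improve this, and neither does assuming that the subject is Bayesian.

The results leave three matters open. I have not determined how the constants depend on the number of states. The function in Theorem 8 relies on a random choice of $\Gamma$ and on a low-discrepancy choice of signs, and an explicit example with the same rate would be of interest. Finally, the extension to all gambles uses the modeller's own imprecision, since the probability in Step 4 depends on the gamble at which it is exact. I do not know whether the same rate is attained by a function on all gambles that agrees, on every $N$ of them, with a single second-order probability.

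## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10:115–136, 1990.

[2] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. In *Proceedings of FOCS 2021*. arXiv:2107.08444.

[3] G. de Cooman. Lower desirability functions: a convenient imprecise hierarchical uncertainty model. In *Proceedings of ISIPTA '99*, Ghent, 1999.

[4] G. de Cooman. Precision–imprecision equivalence in a broad class of imprecise hierarchical uncertainty models. *Journal of Statistical Planning and Inference*, 105:175–198, 2002.

[5] J. Y. Halpern and R. Pucella. A logic for reasoning about upper probabilities. *Journal of Artificial Intelligence Research*, 17:57–81, 2002.

[6] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete & Computational Geometry*, 13:593–601, 1995.

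[7] J. Matoušek, E. Welzl and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13:455–466, 1993.

[8] J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer, 1999. Chapter 5 gives a textbook proof of the theorem quoted from [6].

[9] R. Pelessoni and P. Vicig. 2-coherent and 2-convex conditional lower previsions. *International Journal of Approximate Reasoning*, 77:66–86, 2016.

[10] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164:603–648, 2006.

[11] M. J. Schervish, T. Seidenfeld and J. B. Kadane. How sets of coherent probabilities may serve as models for degrees of incoherence. In *Proceedings of ISIPTA '99*, Ghent, 1999.

[12] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[13] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
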